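# The Exact Sample Complexity of Self-Supervised Subspace Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise2noise training learns a denoiser from pairs of noisy measurements and pays for the missing clean images with additional training examples. For signals in a $d$-dimensional subspace of $\mathbb R^n$, Klug, Atik, and Heckel bounded the excess risk after $N$ examples by a term of order $n^2/(d\sigma_z^4N)$, where $\sigma_z^2$ is the energy of the input noise. In this work, we determine the smallest excess risk attainable in their model. We give a formula that no learner, linear or not, can improve by more than a factor $1-O(d/n)$, and that a spectral estimator attains up to a factor $1+O(\sqrt{d/n})$. Both statements hold uniformly over all training set sizes and target noise levels. The formula yields a closed form for the cost of self-supervision in high dimensions. We also determine, up to universal constants, the sample complexity of the stochastic gradient method with the best stepsizes.

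## 1 Introduction

Learned denoisers are usually trained with clean target images, which are often unavailable. Noise2noise training [Leh+18] replaces the clean target by a second noisy measurement. With unlimited data this loses nothing, so its cost has to be measured in training examples.

Klug, Atik, and Heckel [KAH23] studied this cost for signals drawn from a subspace. They showed that the stochastic gradient method (SGM) applied to the noise2noise loss has excess risk $O(1/N)$, with a constant that increases with the target noise.

However, their constant grows quadratically with the ambient dimension, and it comes without a lower bound. Comparing two upper bounds does not determine how many more examples self-supervision requires.

In this paper, we prove matching upper and lower bounds in the same model. We make three contributions.

- **The optimal learning curve.** We identify the minimax excess risk, including its leading constant when $d\ll n$. The bounds are non-asymptotic. Their relative error is uniform in the target noise and in $N$, from $N=1$ through the transition at $N\approx d$ to $N\to\infty$.

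- **The cost of self-supervision.** In high dimensions, reaching excess risk $\epsilon$ with target noise energy $\sigma_e^2$ takes
$$1+\frac{\sigma_e^2}{\sigma_z^2+\sigma_e^2}\Big(\frac{\sigma_z^2}{\epsilon}-1\Big)$$
times as many examples as reaching it with clean targets.

- **Sharp theory for the SGM.** For the algorithm analyzed in [KAH23], we find the sample complexity under the best deterministic stepsizes up to universal constants. We also find its exact high-dimensional limit.

These results separate the cost caused by noisy targets from the cost caused by the training algorithm.

**Related work.** A recent survey of self-supervised reconstruction [TD26] evaluates the gap to supervised training empirically. For the subspace model, Klug and Heckel [KH23] bound the excess risk of a denoiser based on principal component analysis (PCA). In our normalization their bound is $O(d(1+\sigma_z^2)\log(n)/N)$, for $N\ge d(1+\sigma_z^2)\log n$. Risk formulas for particular least-squares denoisers trained with clean targets appear in [KSS23; GAH26].

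Minimax rates for estimating a principal subspace are known up to constant factors [CMW13; VL13; Wah21], and they already give the order of our upper bound for $N\gg d$. What is new here is the leading constant, the whole range of $N$, and a lower bound against all denoisers. Sharp limits for related spectral problems are known for fixed rank [JSM12; MW22] and in some regimes of growing rank [LP11; PBM23]. Such limits do not control the relative error uniformly in $N$ and in the noise. Our lower bound uses two existing ideas. We reveal one factor of the data matrix to the learner, as in [MW22], and we use a van Trees argument with a rotation-invariant prior, as in [Wah21].

For least squares, the SGM has been analyzed in detail under specific stepsize schedules [Ge+19; Zou+21; Wu+22; PYZ22]. Our result is a two-sided bound for the present model that optimizes over all schedules.

## 2 Background on noise2noise denoising in a subspace model

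We use the model of [KAH23]. Let $1\le d<n$, let $U\in\mathbb R^{n\times d}$ be an unknown matrix with orthonormal columns, and set $P=UU^T$. A signal and its two measurements are
$$x=Uc,\qquad y=x+z,\qquad y'=x+e,$$
where $c\sim\mathcal N(0,I/d)$, $z\sim\mathcal N(0,\sigma_z^2I/n)$, and $e\sim\mathcal N(0,\sigma_e^2I/n)$ are independent. Here $\sigma_z>0$ and $\sigma_e\ge0$, and $\sigma_e=0$ is supervised training.

The risk of a denoiser $f$ is $R(f)=\mathbb E\|f(y)-x\|^2$. It is minimized by $\mathbb E[x\mid y]=W^*y$, where
$$W^*=wP,\qquad w=\frac1{1+\sigma_z^2d/n},\qquad R^*:=R(W^*)=1-w.$$
The excess risk is therefore
$$\mathcal E(f)=R(f)-R^*=\mathbb E\|f(y)-wPy\|^2.$$

A *learner* is any measurable, possibly randomized rule that maps $N\ge1$ independent pairs $(y_i,y_i')$ to a denoiser. It may use $d,\sigma_z,\sigma_e$, but not $U$. One learner is the SGM, which starts at $W_0=0$ and iterates
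$$W_j=W_{j-1}-2\alpha_j(W_{j-1}y_j-y_j')y_j^T,\qquad j=1,\dots,N. \tag{1}$$
Theorem 1 of [KAH23], whose proof uses $\sigma_z\le1$, states that for decaying stepsizes
$$\mathbb E\,\mathcal E(W_N)\le\frac{1/d+\sigma_z^2/n}{(\sigma_z^2/n)^2}\,\frac{2+\big(12\sigma_z^2d/n+\sigma_e^2(1+\sigma_z^2)\big)^2}{N-2}. \tag{2}$$
The right-hand side is at least $2n^2/(d\sigma_z^4N)$.

Throughout, $K$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal constant factors.

## 3 Finite sample theory for optimal self-supervised denoising

**The learning curve.** Define
$$\lambda=\frac{\sigma_z^2\sigma_e^2}{\sigma_z^2+\sigma_e^2},\qquad \rho=\max\{1,\sigma_z^2\}\frac dn,\qquad \phi(u)=\frac{\sigma_z^2u}{\sigma_z^2+u}.$$
Let $C=[c_1,\dots,c_N]\in\mathbb R^{d\times N}$ contain the coefficients of the training signals, and let $c$ be the coefficients of an independent test signal. Set
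$$q=\lambda\,c^T(\lambda I+CC^T)^{-1}c,\qquad \bar q=\mathbb Eq,\qquad \Phi_N=\mathbb E\,\phi(q).$$
For $\lambda=0$, we define $q$ by its limit, the squared distance from $c$ to the range of $C$. Note that $\Phi_N$ does not depend on $n$.

**Estimators.** We pool each training pair into
$$\bar y_i=\frac{\sigma_e^2y_i+\sigma_z^2y_i'}{\sigma_z^2+\sigma_e^2},$$
which equals $x_i$ plus $\mathcal N(0,\lambda I/n)$ noise. Let $V=[\bar y_1,\dots,\bar y_N]$. Let $\hat P$ project onto the $\min\{d,N\}$ leading left singular vectors of $V$, and write $\hat P^\perp=I-\hat P$ and $k'=\operatorname{rank}\hat P^\perp$. Let $\ell$ be the $d$-th largest eigenvalue of $VV^T$. We consider denoisers of the form
$$y\mapsto w\big(\hat Py+b\,\hat P^\perp y\big). \tag{3}$$
The linear estimator $\hat W$ uses the constant $b=\bar q/(\bar q+\sigma_z^2)$. The estimator $\hat f$ uses the James–Stein factor [JS61]
$$b=1-\frac{(k'-2)_+\,\sigma_z^2}{n\|\hat P^\perp y\|^2}\qquad\text{on the event }\ \mathcal S=\{\sqrt\rho\,\sigma_z^2\ell\le\lambda\},$$
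and $b=0$ otherwise. Thus $\hat f$ keeps part of the residual $\hat P^\perp y$ when some direction of the subspace is poorly covered by the training set.

**Theorem 1.** *Suppose that $\rho\le1$, which holds in particular whenever $\sigma_z\le1$. For all $N\ge1$ and $\sigma_e\ge0$:*

*(a) The output $f$ of any learner obeys*
$$\sup_U\mathbb E\,\mathcal E(f)\ \ge\ w^2\Big(1-\frac dn\Big)\Phi_N\ \ge\ (1-3\rho)\,\Phi_N.$$

*(b) For every $U$, we have $\mathbb E\,\mathcal E(\hat f)\le(1+K\sqrt\rho)\,\Phi_N$.*

*(c) For every $U$, we have $\mathbb E\,\mathcal E(\hat W)\le(1+K\sqrt\rho)\,\phi(\bar q)$.*

The proof is in Appendix A. The quantity $q$ is the energy of the part of the test signal that the training set leaves undetermined. This part is spread over the ambient space, and shrinkage recovers it with error $\phi(q)$. The lower bound comes from integration by parts over $U$. The upper bound comes from an analysis of PCA that treats each direction of the subspace separately and assumes no spectral gap.

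To compare with (2), we show in Appendix B that for $N\ge d+2$
$$\frac{\lambda d}{N+(3+\lambda)d}\le\Phi_N\le\phi(\bar q)\le\frac{\lambda d}{N-d-1}. \tag{4}$$
Hence a linear estimator replaces the factor $n^2/(d\sigma_z^4)$ in (2) by $\lambda d\le d\min\{\sigma_z^2,\sigma_e^2\}$. For $\sigma_z\le1$, $d\ll n$, and $d\ll N$, no learner achieves a smaller leading constant.

**The cost of self-supervision.** Let $N_{\rm opt}(\epsilon)$ be the smallest $N$ for which some learner has $\sup_U\mathbb E\,\mathcal E(f)\le\epsilon$.

**Corollary 1.** *Fix $\sigma_z>0$, $\sigma_e\ge0$, and $0<\epsilon<\phi(1)$, and let $\mu=\epsilon\sigma_z^2/(\sigma_z^2-\epsilon)$. If $d\to\infty$ and $d/n\to0$, then*
$$\frac{N_{\rm opt}(\epsilon)}d\ \to\ (1-\mu)\Big(1+\frac\lambda\mu\Big)=(1-\mu)\left[1+\frac{\sigma_e^2}{\sigma_z^2+\sigma_e^2}\Big(\frac{\sigma_z^2}\epsilon-1\Big)\right].$$
*The linear estimator $\hat W$ attains this limit.*

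The proof is in Appendix B. Supervised training needs $(1-\mu)d$ examples, so the bracket is the cost of self-supervision. For $\epsilon=\sigma_z^2/10$, it equals $5.5$ if $\sigma_e=\sigma_z$ and $8.2$ if $\sigma_e=2\sigma_z$. It stays below $10$ however noisy the targets are, because the inputs alone carry information about the subspace.

## 4 Finite sample theory for the stochastic gradient method

We now return to the algorithm behind (2). Let $N_{\rm SGM}(\epsilon)$ be the smallest $N$ for which some deterministic stepsizes $\alpha_1,\dots,\alpha_N\ge0$ in (1) give $\mathbb E\,\mathcal E(W_N)\le\epsilon$. This number does not depend on $U$.

**Theorem 2.** *Suppose that $\sigma_z\le1$, and let $\nu=\sigma_e^2+R^*$.*

*(a) For all $d<n$, $\sigma_e\ge0$, and $0<\epsilon\le1/4$,*
$$N_{\rm SGM}(\epsilon)\asymp d\log\frac1\epsilon+\frac\nu\epsilon\left(d+(n-d)\min\Big\{1,\ R^*\log\frac1\epsilon\Big\}^2\right).$$

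*(b) Fix $\sigma_z$, $\sigma_e$, and $0<\epsilon<1$. If $d\to\infty$ and $d/n\to0$, then*
$$\frac{N_{\rm SGM}(\epsilon)}d\to\log\frac1\epsilon+\sigma_e^2\Big(\frac1\epsilon-1\Big).$$

The proof, in Appendix C, tracks the error inside and outside the subspace exactly. Reducing the first error requires a large total stepsize, which lets noise accumulate in the second.

The bound (2) guarantees accuracy $\epsilon$ only after at least $2n^2/(d\sigma_z^4\epsilon)$ examples. Since $R^*\le\sigma_z^2d/n$, Theorem 2 shows that the true order is $d\log(1/\epsilon)+d\nu/\epsilon$ whenever $\log^2(1/\epsilon)\le n/(d\sigma_z^4)$.

As $\epsilon\to0$ with the other parameters fixed, the order becomes $n\nu/\epsilon$. By (4), the estimator $\hat W$ needs only $K(d+\lambda d/\epsilon)$ examples, and $\lambda\le\nu$. In this limit the SGM therefore loses a factor of order at least $n/d$, for every choice of stepsizes.

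## 5 Conclusion

We determined the optimal learning curve for subspace denoising from noisy pairs, and the sample complexity of the SGM on the same problem. For the SGM, clean and noisy targets both lead to the rate $1/N$, in agreement with [KAH23]. For optimal learners they do not: clean targets give zero excess risk at $N=d$, while noisy targets give about $\lambda d/N$ for large $N$.

The leading constant in Theorem 1 is exact only as $\rho\to0$. For general $\rho\le1$ and $d\le n/2$, the bounds match up to a universal factor, which we have not optimized. Our estimators use the subspace dimension and the noise levels, and our stepsizes also use the target accuracy. All results concern the Gaussian subspace model, and we make no claim about deep networks.

## A Proof of Theorem 1 in Section 3

In the appendices we write
$$k=n-d,\qquad \tau=\sigma_z^2,\qquad s=\tau/n,\qquad h=\lambda/n.$$
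Note that $\lambda\le\tau$ and $dh\le ds\le\rho\le1$. We first derive the theorem from two lemmas and then prove the lemmas.

### A.1 Lower bound, proof of part (a)

**Lemma 1.** *Suppose that $U$ has density proportional to $\exp\langle F,U\rangle$ with respect to the uniform measure on $n\times d$ matrices with orthonormal columns. Then $\mathbb E[(I-UU^T)F]=(n-d)\,\mathbb EU$.*

Draw $U$ uniformly. It suffices to bound the excess risk averaged over $U$, which we may assume is finite. Let $\mathcal F$ be generated by the training pairs, the test input $y$, the learner's internal randomness, and the coefficients $C$ and $c$. Then $f(y)$ is $\mathcal F$-measurable.

**Noisy targets.** Let $\sigma_e>0$. The norms $\|Uc_i\|$ and $\|Uc\|$ do not depend on $U$. The law of $U$ given $\mathcal F$ therefore has the form in Lemma 1, with
$$F=n\sum_{i=1}^N\Big(\frac{y_i}{\sigma_z^2}+\frac{y_i'}{\sigma_e^2}\Big)c_i^T+\frac{yc^T}s=UJ+\Xi,\qquad J=\frac{CC^T}h+\frac{cc^T}s.$$
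Given $(U,C,c)$, the rows of $\Xi$ are independent and distributed as $\mathcal N(0,J)$. Set $a=(I+J/k)^{-1}c$ and
$$Z=kUa-(I-P)Fa=kUa-(I-P)\Xi a.$$
Lemma 1 gives $\mathbb E[Z\mid\mathcal F]=0$. The two terms of $Z$ are orthogonal, and $U^Ty=c+U^Tz$. Hence
$$\mathbb E\|Z\|^2=k^2\,\mathbb E[a^T(I+J/k)a]=k^2\,\mathbb E[c^Ta],\qquad \mathbb E\langle wPy-f(y),Z\rangle=wk\,\mathbb E[c^Ta].$$
The Cauchy–Schwarz inequality yields
$$\mathbb E\,\mathcal E(f)\ge w^2\,\mathbb E[c^Ta]. \tag{5}$$
Since $I+J/k\preceq\frac nk(I+J/n)$, the Sherman–Morrison formula gives
$$c^Ta\ge\frac kn\,c^T\Big(I+\frac{CC^T}\lambda+\frac{cc^T}\tau\Big)^{-1}c=\frac kn\,\phi(q). \tag{6}$$
This proves the first inequality in (a). The second follows from $w\ge1-\rho$ and $d/n\le\rho$.

**Clean targets.** Let $\sigma_e=0$. If $N\ge d$, then $\Phi_N=0$ and there is nothing to prove.

If $N<d$, let $O_1$ and $O_2$ be orthonormal bases of the range of $C$ and of its orthogonal complement. Given $\mathcal F$, the matrix $UO_1$ is known. The matrix $UO_2$ is a frame of $d-N$ vectors in the $(n-N)$-dimensional complement of $UO_1$. Its density is proportional to $\exp\langle FO_2,UO_2\rangle$, where now
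$$F=yc^T/s=UJ+\Xi,\qquad J=cc^T/s,\qquad \Xi=zc^T/s.$$
Since $(n-N)-(d-N)=k$, Lemma 1 applied in that complement gives $\mathbb E[Z\mid\mathcal F]=0$ whenever $a$ is a function of $(C,c)$ with values in the range of $O_2$.

Take $a=O_2O_2^Tc/(1+q/(ks))$, and recall that $q=\|O_2^Tc\|^2$. Then
$$a^T(I+J/k)a=c^Ta=\frac q{1+q/(ks)}\ge\frac kn\phi(q).$$
Thus (5) holds as before, and (a) follows.

### A.2 Upper bounds, proof of parts (b) and (c)

Assume first that $\lambda>0$. Let $U_\perp$ be an orthonormal basis of the complement of the subspace. The matrices $A=U^TV$ and $B=U_\perp^TV$ are independent. Their entries are i.i.d. centered Gaussians with variances $1/d+h$ and $h$, respectively. Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $AA^T$, and define
$$M=\lambda(\lambda I+AA^T)^{-1},\qquad m_i=\frac\lambda{\lambda+g_i},\qquad m=\frac1d\operatorname{tr}M,$$
$$D=U^T\hat P^\perp U,\qquad \Delta=B^TB-\lambda I,\qquad \zeta=\frac{\|\Delta\|}{\lambda+g_d}.$$
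For a random scalar, vector, or matrix $Y$, write $\|Y\|_{L^p}=\mathbb E[\|Y\|^p\mid A]^{1/p}$, with the operator norm for matrices. The next lemma compares the PCA error $D$ with $M$.

**Lemma 2.** *There are random variables $\xi_1,\dots,\xi_d\ge0$ and a function $X\ge1$ of $A$ with the following properties.*

*(i) In an eigenbasis of $AA^T$, the matrix $\mathbb E[D\mid A]$ is diagonal and $D_{ii}\le(1+\xi_i)m_i$.*

*(ii) $\|\xi_i\|_{L^4}\le K\sqrt\rho\,X$ and $\|\zeta\|_{L^4}\le KX$.*

*(iii) $\mathbb E[X^4\phi(m)]\le K\,\mathbb E\phi(m)$ and $\mathbb E[X^4m]\le K\,\mathbb Em$.*

We also use the comparisons
$$\mathbb Em\le\bar q,\qquad \mathbb E\phi(c^TMc)\le\Phi_N,\qquad \mathbb E\phi(m)\le3\Phi_N. \tag{7}$$
The first two hold because $AA^T$ is distributed as $(1+dh)CC^T$. For the third, condition on $A$. The form $Q=c^TMc$ has mean $m$ and second moment at most $3m^2$. By Cauchy–Schwarz,
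$$\mathbb E[\phi(Q)\mid A]\ge\frac{\tau m^2}{\mathbb E[Q(\tau+Q)\mid A]}\ge\frac{\phi(m)}3.$$

**Risk decomposition.** A denoiser $f$ of the form (3) satisfies
$$f(y)/w-Py=\hat P^\perp(by-x)+(\hat P-P)z.$$
Let $u=\|\hat P^\perp x\|^2=c^TDc$ and $G=\mathbb E\|\hat P^\perp(by-x)\|^2$. Since $w\le1$, $\|\hat P-P\|_F^2\le2\operatorname{tr}D$, and $\mathbb E\operatorname{tr}D=d\,\mathbb Eu$, we have
$$\sqrt{\mathbb E\,\mathcal E(f)}\le\sqrt G+\sqrt{2ds\,\mathbb Eu}. \tag{8}$$
To control the last term we use that, for $0\le t\le1$,
$$ds\,t=\frac dn(\tau+t)\phi(t)\le2\rho\,\phi(t). \tag{9}$$

**The linear estimator.** Lemma 2 and (7) give $\mathbb Eu\le(1+K\sqrt\rho)\bar q$. With $b=\bar q/(\bar q+\tau)$,
$$G\le(1-b)^2\,\mathbb Eu+b^2\tau\le(1+K\sqrt\rho)\,\phi(\bar q).$$
By (9), $ds\,\mathbb Eu\le K\rho\,\phi(\bar q)$. Part (c) now follows from (8).

**The estimator $\hat f$.** Condition on the training set and on $c$. Then $\hat P^\perp y$ is Gaussian in a space of dimension $k'$, with mean $\hat P^\perp x$ and covariance $sI$.

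For $k'\ge3$, the James–Stein estimator has risk $k's-(k'-2)^2s^2\,\mathbb E\|\hat P^\perp y\|^{-2}$ [JS61]. Writing the noncentral chi-squared law as a Poisson mixture and applying Jensen's inequality gives the standard bound
$$\mathbb E\|\hat P^\perp y\|^{-2}\ge\frac1{(k'-2)s+u}.$$
Since $(k'-2)s\le\tau$, the risk is at most $2s+\phi(u)$. For $k'\le2$ we have $b=1$, and the risk is at most $2s$.

Outside $\mathcal S$ we have $b=0$, and the error is $u\le\phi(u)+u^2/\tau$. Therefore
$$G\le\underbrace{\mathbb E\phi(u)}_{G_1}+\underbrace{2s\,\mathbb P(\mathcal S)}_{G_2}+\underbrace{\mathbb E[\mathbf 1_{\mathcal S^c}u^2]/\tau}_{G_3}.$$
To bound $G_2$ and $G_3$ we use
$$g_d\le\ell\le g_d+\lambda+\|\Delta\|. \tag{10}$$
For $N\ge d$, this is Weyl's inequality for $V^TV=A^TA+B^TB$. For $N<d$, we have $\ell=g_d=0$.

**Bound on $G_1$.** By Lemma 2, $\mathbb E[u\mid A,c]\le(1+K\sqrt\rho X)\,c^TMc$. The function $\phi$ is increasing and concave, with $\phi(0)=0$. Jensen's inequality, first over $B$ and then over $c$, gives
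$$G_1\le\mathbb E\big[(1+K\sqrt\rho X)\phi(c^TMc)\big]\le\Phi_N+K\sqrt\rho\,\mathbb E[X\phi(m)]\le(1+K\sqrt\rho)\Phi_N.$$

**Bound on $G_2$.** On $\mathcal S$, (10) gives $g_d\le\lambda/(\sqrt\rho\,\tau)$. Hence $1/m\le d/m_d\le d+d/(\sqrt\rho\,\tau)$, and
$$\frac s{\phi(m)}=\frac\tau n\Big(\frac1m+\frac1\tau\Big)\le\frac{\tau d}n+\frac d{n\sqrt\rho}+\frac1n\le3\sqrt\rho.$$
It follows that $G_2\le6\sqrt\rho\,\mathbb E\phi(m)\le K\sqrt\rho\,\Phi_N$.

**Bound on $G_3$.** Outside $\mathcal S$, (10) gives $m\le m_d\le\sqrt\rho\,\tau(1+\zeta)$. Hence
$$\frac{m^2}\tau=\phi(m)\,\frac m\tau\Big(1+\frac m\tau\Big)\le2\sqrt\rho\,(1+\zeta)^2\phi(m).$$
Let $\xi=\sum_im_i\xi_i/\sum_im_i$, so that $\|\xi\|_{L^4}\le KX$. Given the training set, the mean of $u^2$ is at most $3(\operatorname{tr}D/d)^2\le3m^2(1+\xi)^2$. By Cauchy–Schwarz conditionally on $A$,
$$G_3\le6\sqrt\rho\,\mathbb E\big[(1+\xi)^2(1+\zeta)^2\phi(m)\big]\le K\sqrt\rho\,\mathbb E[X^4\phi(m)]\le K\sqrt\rho\,\Phi_N.$$

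We have shown that $G\le(1+K\sqrt\rho)\Phi_N$. Moreover, Lemma 2, (9), and (7) give
$$ds\,\mathbb Eu\le K\,\mathbb E[X\,ds\,m]\le K\rho\,\Phi_N.$$
Part (b) follows from (8).

**Clean targets.** If $\lambda=0$ and $N\ge d$, both estimators equal $W^*$. If $\lambda=0$ and $N<d$, let $M$ be the projector onto the kernel of $A^T$. Then $D=M$, $m\ge1/d$, and $\mathcal S$ always holds. The argument above applies with $X=1$, $\xi_i=0$, and $G_3=0$. This completes the proof of Theorem 1. ∎

### A.3 Proof of Lemma 1

Let $\Omega_{ij}$, for $i<j$, be the $n\times n$ matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. For every $n\times n$ matrix $H$,
$$\sum_{i<j}\Omega_{ij}^2=-(n-1)I,\qquad \sum_{i<j}\langle H,\Omega_{ij}\rangle\,\Omega_{ij}=H-H^T.$$
The uniform measure is invariant under $U\mapsto e^{t\Omega_{ij}}U$. Make this substitution in $\int Ue^{\langle F,U\rangle}dU$ and differentiate at $t=0$ to obtain
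$$\mathbb E\big[\Omega_{ij}U+\langle FU^T,\Omega_{ij}\rangle U\big]=0.$$
Multiplying by $\Omega_{ij}$ on the left and summing gives
$$\mathbb E[F-UF^TU]=(n-1)\,\mathbb EU.$$
The same computation with $d\times d$ rotations acting on the right gives
$$\mathbb E[UU^TF-UF^TU]=(d-1)\,\mathbb EU.$$
Subtracting the two identities proves the lemma. ∎

### A.4 Proof of Lemma 2

Condition on $A$. Using its singular value decomposition, choose coordinates in which $V=\binom AB$ and $A$ is rectangular diagonal with entries $\sqrt{g_i}$. This leaves the law of $B$ unchanged. Let $u_i$ and $v_i$ be the coordinate vectors of $\mathbb R^n$ and $\mathbb R^N$.

**Proof of (i).** Fix $i\le d$. Flip the sign of row $i$ of $V$ and, if $i\le N$, of column $i$. This preserves the conditional law of $V$ and changes the sign of $D_{ij}$ for $j\ne i$. Hence $\mathbb E[D\mid A]$ is diagonal.

If $i>N$, then $D_{ii}\le1=m_i$, and we set $\xi_i=0$. Now let $i\le\min\{d,N\}$. Let $\hat Q$ project onto the $\min\{d,N\}$ leading right singular vectors of $V$, so that $\hat P^\perp V=V\hat Q^\perp$. Define
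$$T_i=g_i\|\hat Q^\perp v_i\|^2,\qquad r=u_i-\frac{\sqrt{g_i}}{\lambda+g_i}Vv_i.$$
Then
$$\|r\|^2=\frac{\lambda^2+g_i\|Bv_i\|^2}{(\lambda+g_i)^2}\le m_i\Big(1+\frac{|v_i^T\Delta v_i|}\lambda\Big).$$
Since $V^Tu_i=\sqrt{g_i}\,v_i$,
$$D_{ii}=\langle\hat P^\perp u_i,r\rangle+\frac{T_i}{\lambda+g_i}\le\frac{D_{ii}}2+\frac{\|r\|^2}2+\frac{m_iT_i}\lambda.$$
Thus (i) holds with
$$\xi_i=\big(|v_i^T\Delta v_i|+2T_i\big)/\lambda.$$

**Bounds on $T_i$.** We use a residual argument of Davis–Kahan type [DK70]. Since $A^TA$ has rank at most $d$, Weyl's inequality shows that $V^TV\preceq(\lambda+\|\Delta\|)I$ on the range of $\hat Q^\perp$. Applying $\hat Q^\perp$ to $V^TVv_i=(g_i+\lambda)v_i+\Delta v_i$ therefore gives
$$(g_i-\|\Delta\|)\,\|\hat Q^\perp v_i\|\le\|\Delta v_i\|.$$
If $g_i\ge\frac32\|\Delta\|$, then $T_i\le9\|\Delta v_i\|^2/g_i$. Otherwise $T_i\le g_i<\frac32\|\Delta\|$. In both cases,
$$T_i\le6\|\Delta\|,\qquad T_i\le\frac{9\|\Delta\|^2}{g_d},\qquad T_i\le\frac{9\|\Delta v_i\|^2}{g_d}+\tfrac32\|\Delta\|\,\mathbf 1\{g_d<\tfrac32\|\Delta\|\}. \tag{11}$$
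We use the last two bounds only for $N>d$, where $g_d>0$ almost surely.

**Gaussian estimates.** We need two facts about a standard Gaussian matrix with side lengths $n_1\le n_2$.

- For $t\ge0$, each of the events $\sigma_{\max}>\sqrt{n_2}+\sqrt{n_1}+t$ and $\sigma_{\min}<\sqrt{n_2}-\sqrt{n_1}-t$ has probability at most $e^{-t^2/2}$ [DS01, Theorem II.13].
- For $n_1\ge2$ and $t\ge1$, the event $1/\sigma_{\min}\ge te\sqrt{n_2}/(n_2-n_1+1)$ has probability at most $t^{-(n_2-n_1+1)}$ [HMT11, Proposition A.3].

With $N'=\max\{N,d\}$, we have
$$\|\Delta\|_{L^8}\le K\lambda\Big(\sqrt{\tfrac{N'}n}+\tfrac{N'}n\Big),\qquad \|\Delta v_i\|_{L^8}\le K\lambda\sqrt{\tfrac{N'}n},\qquad \|v_i^T\Delta v_i\|_{L^8}\le K\lambda\sqrt{\tfrac dn}. \tag{12}$$
The first bound follows from the first fact and $\Delta=(B^TB-khI)-dhI$. For the other two, $v_i^T\Delta v_i$ is distributed as $h(\chi_k^2-n)$. The component of $\Delta v_i$ orthogonal to $v_i$ has squared norm distributed as $h^2\chi_k^2\chi_{N-1}^2$, with independent factors.

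**Proof of (ii).** Set $X=1$ if $N\le20d$. Otherwise set
$$X=1+\frac N{dg_d}+N\,\mathbf 1\{N>2500n,\ g_d<1.8Nh\}.$$
By (12), the first term of $\xi_i$ has $L^4$ norm at most $K\sqrt\rho$. It remains to bound $T_i/\lambda$ and $\zeta$.

*Case $N\le20d$.* Both are at most $6\|\Delta\|/\lambda$, whose $L^4$ norm is at most $K\sqrt\rho$.

*Case $20d<N\le2500n$.* Here $\|\Delta\|_{L^8}\le K\lambda\sqrt{N/n}$. This gives $\|\zeta\|_{L^4}\le K$. The second bound in (11) gives
$$\|T_i/\lambda\|_{L^4}\le K\frac{\lambda N}{ng_d}\le K\rho X.$$

*Case $N>2500n$.* Here $\|\zeta\|_{L^4}\le K\lambda N/(ng_d)\le KX$. Apply the first fact with $t=\sqrt N/50$, using $1/d+h\ge2h$ and $\|\Delta\|\le\max\{\|B\|^2,\lambda\}$. This gives
$$\mathbb P(g_d<1.8Nh)\le e^{-N/5000},\qquad \mathbb P(\|\Delta\|>1.2Nh)\le e^{-N/5000}. \tag{13}$$
The event $g_d<\frac32\|\Delta\|$ is contained in the union of these two events. The third bound in (11), together with (12) and Cauchy–Schwarz, gives
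$$\|T_i/\lambda\|_{L^4}\le K\frac{\lambda N}{ng_d}+K\frac Nn\Big(\mathbf 1\{g_d<1.8Nh\}+e^{-N/40000}\Big)\le K\rho X.$$

**Proof of (iii).** We may assume that $N>20d$. The second fact gives $\mathbb E(N/(dg_d))^5\le K$. If $d=1$, we apply it after appending an independent row, which can only decrease $\sigma_{\min}$. Together with (13), this shows that $\mathbb EX^5\le K$. Since
$$m\le\frac\lambda{\lambda+g_d}\le\frac{X\lambda}{\lambda+N/d},$$
we obtain $\mathbb E[X^4m]\le K\lambda/(\lambda+N/d)$.

For a lower bound, let $\bar g=\operatorname{tr}(AA^T)/d$, which has mean at most $2N/d$. Convexity gives $m\ge\lambda/(\lambda+\bar g)$. Since $\lambda\le\tau$, it follows that $\phi(m)\ge\lambda/(\lambda+\bar g+1)$. By Jensen's inequality,
$$\mathbb E\phi(m)\ge\frac\lambda{3(\lambda+N/d)}.$$
Thus $\mathbb E[X^4m]\le K\,\mathbb E\phi(m)$. Both claims follow because $\phi(m)\le m$. ∎

## B Proofs of equation (4) and Corollary 1 in Section 3

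**Proof of equation (4).** The case $\lambda=0$ is trivial, so let $\lambda>0$. The upper bounds follow from the concavity of $\phi$, from $\phi(u)\le u$, and from the inverse Wishart mean $\mathbb E(CC^T)^{-1}=\frac d{N-d-1}I$.

For the lower bound, let $H=I+CC^T/\lambda+cc^T/\tau$. By the identity in (6) and Cauchy–Schwarz,
$$\Phi_N=\mathbb E[c^TH^{-1}c]\ge\frac{(\mathbb E\|c\|^2)^2}{\mathbb E[c^THc]}\ge\frac1{1+N/(d\lambda)+3/\tau}.$$
The claim follows from $\lambda\le\tau$. ∎

**Proof of Corollary 1.** Fix $\gamma>0$ and take $N=\lceil\gamma d\rceil$. Given $C$, the variable $q$ has variance at most $2/d$.

For $\lambda>0$, its conditional mean is $\frac\lambda d\operatorname{tr}(\lambda I+CC^T)^{-1}\in[0,1]$. By the Marchenko–Pastur theorem [MP67], $\frac1d\operatorname{tr}(\lambda I+CC^T)^{-1}$ converges in probability to the positive solution $g$ of $1/g=\lambda+\gamma/(1+g)$. Hence $q\to\mu_\gamma:=\lambda g$ in $L^2$, and $\mu_\gamma$ is the unique solution in $(0,1)$ of
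$$\gamma=(1-\mu_\gamma)(1+\lambda/\mu_\gamma).$$
For $\lambda=0$, the same convergence holds with $\mu_\gamma=(1-\gamma)_+$. In both cases, $\Phi_N$ and $\phi(\bar q)$ converge to $\phi(\mu_\gamma)$.

Let $\gamma^*=(1-\mu)(1+\lambda/\mu)$, and note that $\phi(\mu)=\epsilon$ and $\rho\to0$. If $\gamma>\gamma^*$, then $\mu_\gamma<\mu$, and by Theorem 1(c) the estimator $\hat W$ eventually has excess risk below $\epsilon$. If $\gamma<\gamma^*$, then $\mu_\gamma>\mu$, and by Theorem 1(a) eventually no learner reaches $\epsilon$ with $N$ examples. No learner reaches it with fewer examples either, since a learner may discard examples. ∎

## C Proof of Theorem 2 in Section 4

We start from the classical second-moment recursion for Gaussian inputs [FW85]. The covariance of $y$ is $\Sigma=(1/d+s)P+s(I-P)$. The residual $y'-W^*y$ is centered, independent of $y$, and has mean squared norm $\nu$.

Let $H_j=\mathbb E[(W_j-W^*)^T(W_j-W^*)]$. For symmetric $H$, we have $\mathbb E[yy^THyy^T]=2\Sigma H\Sigma+\operatorname{tr}(H\Sigma)\Sigma$. The update (1) therefore gives
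$$H_j=H_{j-1}-2\alpha_j(\Sigma H_{j-1}+H_{j-1}\Sigma)+4\alpha_j^2\big(2\Sigma H_{j-1}\Sigma+(\operatorname{tr}(H_{j-1}\Sigma)+\nu)\Sigma\big).$$
The expected excess risk after $j$ steps is $p_j+r_j$, where $p_j=\operatorname{tr}(H_j\Sigma P)$ and $r_j=\operatorname{tr}(H_j\Sigma(I-P))$. Define
$$\beta_j=2\alpha_j(1/d+s),\qquad \kappa=\frac s{1/d+s}=R^*,\qquad \omega=\frac{k\kappa^2}d.$$
Since $\sigma_z\le1$, we have $w\ge1/2$ and $\omega\le\kappa\le\nu$. We drop the step index and mark the next iterate by $+$. Then $p_0=w$, $r_0=0$, and
$$\begin{aligned}p_+&=(1-2\beta+2\beta^2)\,p+d\beta^2(p+r+\nu),\\ r_+&=(1-2\kappa\beta+2\kappa^2\beta^2)\,r+\omega d\beta^2(p+r+\nu).\end{aligned} \tag{14}$$

### C.1 Lower bounds in parts (a) and (b)

Suppose that $p_N+r_N\le\epsilon$.

**Error inside the subspace.** Dropping $r$ in the first line of (14) and minimizing over $\beta$ gives $p_+\ge(1-\theta)p$, where $\theta=1/(d+2+d\nu/p)$. The function $\Gamma(p)=(d+1)\log(1/p)+d\nu/p$ is decreasing, so
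$$\Gamma(p_+)-\Gamma(p)\le\Big(d+1+\frac{d\nu}p\Big)\frac\theta{1-\theta}=1.$$
Summing over the steps yields
$$N\ge(d+1)\log\frac w\epsilon+d\nu\Big(\frac1\epsilon-\frac1w\Big). \tag{15}$$
In the limit of part (b), $w\to1$ and $\nu\to\sigma_e^2$, which proves the lower bound there. For $\epsilon\le1/4$, the right-hand side of (15) is at least $\frac d2\log\frac1\epsilon+\frac{d\nu}{2\epsilon}$.

**Error outside the subspace.** Let $\epsilon\le1/4$ and $\Lambda=\sum_j\beta_j$. For $t\ge0$ we have $1-2t+2t^2\ge e^{-2t}$ and $t\ge1-e^{-t}$. The first line of (14) gives $p_N\ge we^{-2\Lambda}$, so $\Lambda\ge\frac14\log(1/\epsilon)$. The second line gives
$$\epsilon\ge r_N\ge k\nu\sum_{j=1}^N\Big((1-e^{-\kappa\beta_j})\,e^{-\kappa\sum_{i>j}\beta_i}\Big)^2\ge\frac{k\nu}N\big(1-e^{-\kappa\Lambda}\big)^2,$$
by Cauchy–Schwarz and telescoping. Hence $N\ge k\nu\min\{1,\kappa\log(1/\epsilon)\}^2/(K\epsilon)$. Together with (15), this is the lower bound in (a).

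### C.2 Upper bound in part (a)

Let $\pi_j=\prod_{i\le j}(1-\beta_i)$, and suppose that all $\beta_j\le1/(8d)$. Then (14) implies
$$p_+\le(1-\beta)p+d\beta^2(r+\nu),\qquad r_+\le(1-\kappa\beta)r+\omega d\beta^2(p+r+\nu). \tag{16}$$
We claim that at every step $p\le\pi+\nu$ and $r\le\nu+\kappa(1-\pi)\le2\nu$. This holds initially. If it holds at one step, then (16) and $\omega\le\kappa$ give
$$p_+\le(1-\beta)(\pi+\nu)+\tfrac38\beta\nu\le\pi_++\nu,$$
$$r_+\le(1-\kappa\beta)\nu+\kappa(1-\pi)+\tfrac18\kappa\beta(\pi+4\nu)\le\nu+\kappa(1-\pi_+).$$
This proves the claim.

We use $L=\lceil\log(2/\epsilon)\rceil$ stages. Stage $i$ consists of $N_i\ge8d$ steps with $\beta=1/N_i$, and $\pi\le e^{1-i}$ throughout this stage. Inserting the claim into the noise terms of (16) and unrolling gives
$$p_N+r_N\le e^{-L}+\sum_{i=1}^L\frac{a_i}{N_i},\qquad a_i=3d\nu e^{-(L-i)}+\omega de^{1-i}+4k\kappa^2\nu e^{-\kappa(L-i)}.$$
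Summing the geometric series and using $\omega\le\nu$, we get
$$S:=\sum_{i=1}^L\sqrt{a_i}\le K\sqrt{d\nu}+K\sqrt{k\nu}\,\min\{1,\kappa L\}.$$
We allocate the examples by a square-root rule, similar to that of [PYZ22], and take $N_i=8d+\lceil2S\sqrt{a_i}/\epsilon\rceil$. Then $p_N+r_N\le\epsilon$ and $N\le9dL+2S^2/\epsilon$. This is the upper bound in (a).

### C.3 Upper bound in part (b)

We use a greedy stepsize of the kind known from adaptive filtering [Ber87], namely
$$\beta=\frac1{d+2+d(\nu+\omega)/\pi},\qquad \pi_+=(1-\beta)\pi,\qquad \pi_0=1.$$
Then $p\le\pi$ and $r\le\omega(1-\pi)$ at every step. Both bounds hold initially, and if they hold at one step, (14) gives
$$p_+\le(1-2\beta)\pi+\beta^2\big((d+2)\pi+d(\nu+\omega)\big)=\pi_+,\qquad r_+\le r+\omega\beta\pi\le\omega(1-\pi_+).$$
In each step, the quantity $(d+2)\log(1/\pi)+d(\nu+\omega)/\pi$ increases by at least $\beta(d+2+d(\nu+\omega)/\pi)=1$. For $\omega<\epsilon$, we therefore have $p_N+r_N\le\pi_N+\omega\le\epsilon$ as soon as
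$$N\ge(d+2)\log\frac1{\epsilon-\omega}+d(\nu+\omega)\Big(\frac1{\epsilon-\omega}-1\Big).$$
Since $\omega\to0$ and $\nu\to\sigma_e^2$, this matches (15) in the limit and completes the proof of Theorem 2. ∎
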